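\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Hn}{\mathcal H_n}

\title{On randomized Sybil-proof mechanisms for public excludable goods: a tight logarithmic bound and the cost of ex-post guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A public excludable good with a fixed cost has to be funded by agents who can bid under any number of identities. Mazorra proved that, under standard axioms, deterministic Sybil-proof mechanisms approximate the optimal social cost only within a factor $\Omega(n)$, and asked whether this remains true with randomization. We show that it does not. We construct an anonymous randomized mechanism that is truthful and Sybil-proof in expectation, individually rational, free of deficit, and $O(\log n)$-approximate. It needs no bound on the number of agents or identities. The ratio is optimal up to a constant factor, even among mechanisms that ignore Sybil strategies. Either individual rationality or no-deficit can be made to hold ex post, with the other holding in expectation. We then prove that this restriction is necessary: every anonymous randomized Sybil-proof mechanism that satisfies both ex post has ratio $\Omega(\log^2 n/\log\log n)$.
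\end{abstract}

\noindent\textbf{Keywords}: Cost sharing, Sybil-proof mechanisms, Randomized mechanism design

\tableofcontents

\section{Introduction}

Suppose that the users of an open network want to pay for a shared service, such as a data feed or a storage contract. The service costs the same however many people use it, and access can be restricted to a list of accounts. Each user privately knows what access is worth to her, and anyone can open new accounts for free. If accounts could be tied to people, the Shapley value mechanism would be truthful, recover the cost, and lose a factor of at most $\Hn=\sum_{i\le n}1/i$ in social cost. With free accounts it can be manipulated, because a few false bids may bring in many paying users and lower the price.

Mazorra \cite{mazorra} showed that this problem is shared by all deterministic mechanisms. If such a mechanism is anonymous, truthful, individually rational, upper semicontinuous and Sybil-proof, then its ratio is $\Omega(n)$, and under no-deficit the best ratio is $(n+1)/2$. That paper leaves the randomized case open. We study two questions.
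\begin{enumerate}
\item Can a randomized Sybil-proof mechanism recover the logarithmic ratio?
\item Can it do so if, in every realization, the cost is covered and nobody pays more than her bid for what she receives?
\end{enumerate}

Formally, there are $n$ risk-neutral agents with private values $v_i\ge0$, and serving any non-empty set costs $1$. The social cost of an outcome is this cost plus the values of the excluded agents. An agent may submit any finite list of bids. She pays for all of them and has access if at least one is served. Sybil-proofness asks that a single truthful bid maximize her expected utility, whatever the others bid. The expectation is over the coins of the mechanism only.

Our contributions are the following.
\begin{itemize}
\item In Theorem \ref{thm:upper} we give an anonymous, Sybil-proof, $O(\log n)$-approximate mechanism. One version is individually rational ex post and has no deficit in expectation. The other has no deficit ex post and is individually rational in expectation. Together with the known lower bound without Sybils, this shows that the optimal ratio is $\Theta(\log n)$ in both settings.
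\item In Theorem \ref{thm:lower} we prove that an anonymous Sybil-proof mechanism that satisfies both requirements ex post has ratio $\Omega(\log^2n/\log\log n)$. This is a randomized counterpart of the lower bound of \cite{mazorra}, and it needs no continuity assumption.
\end{itemize}

The Shapley value mechanism meets both requirements ex post. Hence Sybil-proofness costs only a constant factor when one of them is relaxed to hold in expectation, and an unbounded factor otherwise. Our constants are large and we have not optimized them. We do not prove a matching upper bound for the fully ex-post setting.

\subsection{Organization of the paper}
Section \ref{sec:prelim} fixes the model and recalls the logarithmic lower bound. Section \ref{sec:upper} constructs and analyses the mechanism. Section \ref{sec:lower} proves the lower bound for ex-post guarantees, and Section \ref{sec:conclusion} lists open problems. The appendix collects the notation and the proofs of four auxiliary lemmas.

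\subsection{Related work}
Strategyproof cost sharing through the Shapley value goes back to Moulin and Shenker \cite{ms}, and the social cost objective to Roughgarden and Sundararajan \cite{rs}. Dobzinski, Mehta, Roughgarden and Sundararajan \cite{dmrs} proved that randomization cannot improve the logarithmic ratio by more than a constant. Fu, Lucier, Sivan and Syrgkanis \cite{flss} extended this to Bayesian mechanisms. Both of the lower bounds below use equal-revenue valuations, as these works do.

Sybil attacks were introduced by Douceur \cite{douceur}, and false-name bids in auctions were studied by Yokoo, Sakurai and Matsubara \cite{ysm}. The closest work to ours is that of Mazorra \cite{mazorra}, which builds on the framework of Mazorra and Della Penna \cite{mdp} and whose model we adopt. Besides the linear lower bound, it shows that the Shapley value mechanism keeps the ratio $\Hn$ when agents play undominated Sybil strategies. That mechanism is not Sybil-proof, whereas ours makes one truthful bid a dominant strategy. Pan, Mazorra, Schlegel and Mamageishvili \cite{pmsm} characterize Sybil-proof auctions of a private good. Like them, we derive constraints by adding one false bid at a time.

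Our price lottery uses Laplace noise as in differential privacy \cite{dmns}. Choosing a price by a noisy maximization of revenue is an idea of McSherry and Talwar \cite{mt}. The stability of perturbed maxima is a standard tool in online learning \cite{kv,ajlmt}. Here we use it to compare the influence of a bid with its payment.

\section{Preliminaries}\label{sec:prelim}

\subsection{Randomized mechanisms and Sybil strategies}
A \emph{mechanism} maps each finite vector of non-negative bids, measurably, to a distribution over served sets and non-negative payments. It is \emph{anonymous} if permuting the bids permutes this distribution accordingly. All our mechanisms are anonymous, so we treat profiles as multisets. We write $b+t$ and $b-t$ for adding and removing a bid, $b+K$ for adding a multiset, and $k\cdot c$ for $k$ copies of $c$.

Let $x(t;b)$ and $p(t;b)$ be the probability of service and the expected payment of a bid $t$ when the other bids are $b$. Put $u(v;b)=vx(v;b)-p(v;b)$. The mechanism is \emph{Sybil-proof} if, for all $v$, $b$ and finite non-empty $K$,
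\begin{equation}\label{eq:sybil}
u(v;b)\ \ge\ v\Pr[\text{some bid of $K$ is served at }b+K]-\sum_{c\in K}p(c;b+K-c).
\end{equation}
This is the definition of \cite{mazorra}, applied to expected utility. The case $|K|=1$ is truthfulness. By Myerson's lemma \cite{myerson}, a mechanism with $p(0;b)=0$ is truthful if and only if $x(\cdot;b)$ is non-decreasing and $u(v;b)=\int_0^vx(t;b)\,dt$.

\subsection{Public excludable goods}
The good is \emph{built} if the served set is non-empty. We denote the probability of this event by $Q(b)$, and consider two forms of each of the following properties.
\begin{itemize}
\item \emph{Individual rationality} (IR). In expectation: $p(t;b)\le t\,x(t;b)$. Ex post: a served identity pays at most its bid, and the others pay nothing.
\item \emph{No-deficit}. In expectation: the expected payments add up to at least $Q(b)$. Ex post: the payments add up to at least $1$ whenever the good is built.
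\end{itemize}
The social cost of serving $S$ is $\pi(S)=\mathbf 1[S\ne\emptyset]+\sum_{i\notin S}v_i$, and its minimum is $\min\{1,\sum_iv_i\}$. A mechanism is \emph{$\alpha(n)$-approximate} if, on every truthful profile of $n$ agents, $\E\,\pi(S)$ is at most $\alpha(n)$ times this minimum.

The \emph{equal-revenue distribution} on $[t,T]$ is given by $\Pr[w\ge z]=t/z$ for $t\le z\le T$. It has an atom at $T$ and mean $t(1+\ln(T/t))$. If $w$ has this distribution, then Myerson's lemma gives, for a truthful IR mechanism,
\begin{equation}\label{eq:er}
\E\,p(w;b)=t\,x(T;b)-\int_0^tx(z;b)\,dz\le t\,x(T;b).
\end{equation}
The next bound is due to \cite{dmrs}, up to the constant. We include the short proof.

\begin{proposition}\label{prop:log}
A truthful mechanism that is IR and has no deficit, both in expectation, has $\alpha(n)\ge\frac18\ln n-1$.
\end{proposition}
\begin{proof}
Draw $n$ independent equal-revenue values on $[1/(2n),n^{-1/2}]$. By \eqref{eq:er} the expected revenue is at most $1/2$, so the good is built with probability at most $1/2$. The total value $V$ has mean at least $\frac14\ln n$ and variance at most $1$. Hence $\E[V\mathbf 1[\text{not built}]]\ge\frac12\E V-1$, while the optimum is at most $1$.
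\end{proof}

\section{Randomized Sybil-proof cost-sharing mechanisms}\label{sec:upper}

The mechanism has two parts. The first is a lottery over prices, in which a bid pays in proportion to its influence. The lottery may offer a price that does not cover the cost, so the second part, a gate, limits the probability of offering it. The gate is designed so that one large bid can buy whatever a group of false bids can. Until Section \ref{sec:mech}, all bids lie in $(0,1]$.

\subsection{The price lottery}
For $j\ge1$ let $\tau_j=2^{-j}$, let $N_j(b)$ be the number of bids that are at least $\tau_j$, and put
\[
r_j(b)=\max\{4,\tau_jN_j(b)\}.
\]
Level $j$ is \emph{open} in $b$ if $\tau_jN_j(b)>4$. Let $\xi_j$ be independent centred Laplace variables with scales $16(3/4)^j$. Almost surely $\xi_j\to0$ and some $\xi_j$ is positive. Since $r_j(b)=4$ for large $j$, the sequence $r_j(b)+\xi_j$ almost surely has a unique maximum. Let $\mu_j(b)$ be the probability that it is attained at $j$, and define
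\[
\rho(b)=\E\max_j\,(r_j(b)+\xi_j),\qquad
q(t;b)=\sum_{j:\,\tau_j\le t}\mu_j(b)\tau_j,\qquad
\lambda(v;b)=\sum_j\mu_j(b)\min\{v,\tau_j\}.
\]
Thus $\rho$ is a smoothed optimal revenue. If the price is $\tau_j$ with probability $\mu_j(b)$, then a bid $t$ pays $q(t;b)$, and a truthful agent loses $\lambda(v;b)$ compared with free access.

\begin{lemma}\label{lem:lottery}
Let $b'=b+K'$ and $\Delta=\rho(b')-\rho(b)$.
\begin{enumerate}
\item $\max_jr_j(b)\le\rho(b)\le\max_jr_j(b)+48$.
\item If $|r_j(b_1)-r_j(b_2)|\le\tau_j$ for all $j$, then $\mu_j(b_1)\le e^{1/8}\mu_j(b_2)$ for all $j$.
\item $0\le\Delta\le\sum_{c\in K'}d(c)$, where $d(c)$ is the sum of $\mu_j(b')\tau_j$ over the levels open in $b'$ with $\tau_j\le c$.
\item $\lambda(v;b)\le\lambda(v;b')+\Delta/8$.
\end{enumerate}
\end{lemma}
The proof is in the appendix.

\subsection{The gate}
Let $m=2^{11}$. For a funding target $y\in[0,2]$ and $s\in[0,1]$, define
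\begin{gather*}
F_s(b)=1-s+\sum_{t\in b,\ t\ge s}\Big(t-\frac s2\Big),\qquad
\sigma_y(b)=\max\{s\in[0,1]:F_s(b)\ge y\},\\
X_y(b)=\exp\Big(-m\int_0^1\big(y-F_s(b)\big)_+\,\frac{ds}{s^2}\Big).
\end{gather*}
We set $\sigma_y(b)=0$ if no $s$ qualifies. Otherwise the maximum exists, because $F_s$ is decreasing and left-continuous in $s$. We call $(y-F_s)_+$ the \emph{shortfall} at $s$. Note that $\sigma_0(b)=X_0(b)=1$. The gate serves a bid $t$ with probability
\[
g_y(t;b)=\begin{cases}
X_y(b)\Big(\dfrac1{16}+\dfrac12\Big(\dfrac t{\sigma_y(b)}\Big)^7\Big)&\text{if }t<\sigma_y(b),\\[2mm]
X_y(b+t)&\text{if }t\ge\sigma_y(b).
\end{cases}
\]
This is non-decreasing in $t$ and lies between $X_y(b)/16$ and $X_y(b+t)$. The associated utility, payment and price of probability $z$ are
\begin{gather*}
U_y(v;b)=\int_0^vg_y(t;b)\,dt,\qquad P_y(t;b)=tg_y(t;b)-U_y(t;b),\\
\Pi_y(z;b)=\max_{v\in[0,1]}\big(vz-U_y(v;b)\big).
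\end{gather*}
By convexity of $U_y$, we have $\Pi_y(g_y(t;b);b)=P_y(t;b)$. Below, $X_y/\sigma_y$ means $0$ when $\sigma_y=0$.

\begin{lemma}\label{lem:gate}
The gate has the following properties.
\begin{enumerate}
\item $\sigma_y$ and $X_y$ do not decrease when a bid is added or raised, or when $y$ is lowered. Deleting bids smaller than $\sigma_y(b)$ changes neither of them.
\item For $s>\sigma_y(b)$ the shortfall is at least $s-\sigma_y(b)$. The map $y\mapsto\sigma_y(b)$ is $1$-Lipschitz.
\item $X_y\le e\sigma_y$. The map $y\mapsto X_y(b)$ is Lipschitz, and $|\partial_yX_y|\le mX_y/\sigma_y\le em$ almost everywhere.
\item For $t\in[0,1]$,
\[
\int_0^t\frac{X_y(b+w)}{\sigma_y(b+w)}\,dw\le2X_y(b+t),\qquad
U_y(t;b)\le\frac3{16}\,\sigma_y(b+t)X_y(b+t).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:subsidy}
If $y'\le y$ and $Z\ge\max\{z,X_{y'}(b)\}$, then $\Pi_y(z;b)\le\Pi_{y'}(z;b)+2m(y-y')Z$.
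\end{lemma}

Both proofs are in the appendix. Lemma \ref{lem:subsidy} bounds the gain from lowering the target. The next lemma bounds the gain from splitting a bid.

\begin{lemma}\label{lem:merge}
Let $B=b+K$, $\sigma=\sigma_y(B)$ and $X=X_y(B)$. Let $K^+$ consist of the bids of $K$ that are at least $\sigma$, and suppose that $k=|K^+|\ge1$. Let $c_*$ be the largest of the other bids of $K$. Then
\[
\sum_{c\in K^+}P_y(c;B-c)+\frac X4\,c_*\Big(\frac{c_*}\sigma\Big)^7\ \ge\ \Pi_y(X;b)+\frac{k-1}8\,\sigma X,
\]
where the term with $c_*$ is omitted if $K^+=K$.
\end{lemma}
\begin{proof}
If $\sigma=0$, then $X=0$ and the claim is trivial. Assume $\sigma>0$ and drop the subscript $y$. Each $c\in K^+$ satisfies $c\ge\sigma(B-c)$, so $g(c;B-c)=X$.

\textbf{Case 1} $k\ge2$. Put $t=\sum_{c\in K^+}c-(k-1)\sigma/2$, so that $t\ge\max K^+$. Lemma \ref{lem:gate}(4) gives
\[
\sum_{c\in K^+}P(c;B-c)\ge\Big(t+\frac{k-1}2\sigma-\frac{3k}{16}\sigma\Big)X\ge\Big(t+\frac{k-1}8\sigma\Big)X.
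\]
It remains to show that $\Pi(X;b)\le tX$. This is clear if $t>1$, so let $t\le1$. If $s\ge\sigma$ and some bid of $K$ is at least $s$, then
\[
\sum_{c\in K,\ c\ge s}\Big(c-\frac s2\Big)\le\sum_{c\in K^+}\Big(c-\frac\sigma2\Big)-\frac{s-\sigma}2=t-\frac s2.
\]
Thus $F_s(b+t)\ge F_s(B)$ for all $s\ge\sigma$. In particular $b+t$ has no shortfall below $\sigma$, and $g(t;b)=X(b+t)\ge X$. It follows that $U(v;b)\ge(v-t)X$ for all $v$, which gives $\Pi(X;b)\le tX$.

\textbf{Case 2} $k=1$. Write $K^+=\{a\}$ and $b'=B-a$. By Lemma \ref{lem:gate}(1), $g(a;b)=X$. Hence
\[
\Pi(X;b)-P(a;b')=U(a;b')-U(a;b),
\]
which is zero if $K=K^+$. Otherwise, the same lemma shows that $g(w;b')=g(w;b)$ whenever $\sigma(b'+w)>c_*$. The remaining $w\in[0,a]$ form an initial interval $I$. If $I$ is empty we are done, and otherwise Lemma \ref{lem:gate}(4) gives
\[
U(a;b')-U(a;b)\le\sup_{w\in I}U(w;b')\le\frac3{16}\,c_*\sup_{w\in I}X(b'+w).
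\]
For $w\in I$, the shortfall of $b'+w$ is everywhere at least that of $B$. At $s\in(c_*,\sigma)$ it is at least $s-c_*$, while $B$ has none. With $\nu=c_*/\sigma$ we obtain
\[
X(b'+w)\le X\exp\Big(-m\int_{c_*}^\sigma\frac{s-c_*}{s^2}\,ds\Big)=X(\nu e^{1-\nu})^m\le e^{49/m}\nu^7X.
\]
The last step holds because $\nu^{m-7}e^{m(1-\nu)}$ is largest at $\nu=1-7/m$. Since $e^{49/m}\le4/3$, the claim follows.
\end{proof}

\subsection{The mechanism}\label{sec:mech}
Let $A=2^{22}$ and
\[
y(b)=\min\{2,\ 4(1-\rho(b)/A)_+\},\qquad \kappa(b)=\min\{1,A/\rho(b)\}.
\]
As $\rho$ grows, the target $y$ first falls to zero. After that, access becomes free with probability $1-\kappa$. With $y=y(b)$, define the exclusion probability and the payment of a bid $t\in(0,1]$ by
\begin{align*}
\bar x(t;b)&=\kappa(b)\Big[1-g_y(t;b)+\frac{X_y(b)}{16}\sum_{j:\,\tau_j>t}\mu_j(b)\Big],\\
p(t;b)&=\kappa(b)\Big[P_y(t;b)+\frac{X_y(b)}{16}\,q(t;b)\Big].
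\end{align*}
The first bracket lies in $[0,1]$ and is non-increasing in $t$. The payment is the Myerson payment for $x=1-\bar x$. A truthful agent with $v\le1$ therefore has \emph{loss}
\begin{equation}\label{eq:loss}
\ell(v;b):=v-u(v;b)=\kappa(b)\Big[v-U_y(v;b)+\frac{X_y(b)}{16}\,\lambda(v;b)\Big]\le\kappa(b)\,v.
\end{equation}

\begin{tcolorbox}[breakable,colback=white,title=Gated lottery mechanism]
\begin{enumerate}
\item Discard the zero bids, and replace every bid above $1$ by $1$.
\item For each remaining bid $t$, with other bids $b$, compute $\bar x=\bar x(t;b)$ and $p=p(t;b)$. If the original bid exceeded $1$, add $\bar x$ to $p$ and then set $\bar x=0$.
\item Draw a single uniform $\zeta\in(0,1)$ and serve the identities with $\bar x<\zeta$.
\item \textbf{Version I}: each served identity pays $p/(1-\bar x)$.\\
\textbf{Version II}: if the good is built, each identity pays $p/Q$, where $Q$ is the largest value of $1-\bar x$.
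\end{enumerate}
\end{tcolorbox}

In both versions the expected payment is $p$. Since the coin $\zeta$ is shared, a group of identities has access with the largest of their individual probabilities.

\begin{proposition}\label{prop:sybil}
The gated lottery mechanism is Sybil-proof.
\end{proposition}
\begin{proof}
Suppose first that the value $v$ and all bids lie in $(0,1]$. The agent submits $K$ against $b$, and $B=b+K$. We must show that her loss
\[
\mathcal L=v\min_{c\in K}\bar x(c;B-c)+\sum_{c\in K}p(c;B-c)
\]
is at least $\ell(v;b)$.

\textbf{Step 1: the identities face almost the same parameters.} Let $\tau^\circ$ be the largest $\tau_j$ that is open in $B$, or $0$ if there is none. Let $\rho^*,y^*,\kappa^*$ be computed from the scores $\max\{4,\tau_j(N_j(B)-1)\}$. For every $c\in B$ we have $\rho^*\le\rho(B-c)\le\rho^*+\tau^\circ$, and $\rho(B-c)=\rho^*$ if $c\ge\tau^\circ$. Put
\[
\sigma=\sigma_{y^*}(B),\qquad X=X_{y^*}(B).
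\]
An open level satisfies $F_{\tau_j}(B)\ge\tau_jN_j(B)/2>2$, so $\tau^\circ\le\sigma$. Write $y_c=y(B-c)$, $\kappa_c=\kappa(B-c)$, $\sigma_c=\sigma_{y_c}(B)$ and $X_c=X_{y_c}(B)$. Then $0\le y^*-y_c\le4\sigma/A$, and Lemma \ref{lem:gate} gives
\begin{equation}\label{eq:stable}
\sigma\le\sigma_c\le(1+4/A)\sigma,\qquad X\le X_c\le e^{4m/A}X\le1.01X,\qquad \kappa^*/1.01\le\kappa_c\le\kappa^*.
\end{equation}

Call $c\in K$ \emph{high} if $c\ge\sigma$, and \emph{low} otherwise. A high bid has $y_c=y^*$ and $\kappa_c=\kappa^*$. For a low bid, $\sigma_{y_c}(B-c)=\sigma_c$ and $X_{y_c}(B-c)=X_c$. Its gate payment is $\frac7{16}X_c\,c\,(c/\sigma_c)^7$, so \eqref{eq:stable} yields
\begin{equation}\label{eq:lowpay}
p(c;B-c)\ge\kappa^*X\Big[\frac c4\Big(\frac c\sigma\Big)^7+\frac{q(c;B-c)}{17}\Big].
\end{equation}

\textbf{Step 2: high bids are excluded least often.} A high bid has $\bar x\le\kappa^*(1-\frac{15}{16}X)$, and a low bid $c$ has $\bar x\ge\kappa_c(1-\frac9{16}X_c)$. If $\kappa_c=1$, the second bound is at least the first by \eqref{eq:stable}. If $\kappa_c<1$, then $y_c=0$, $X_c=1$ and $X\ge0.99$. In that case the first bound is at most $0.08\kappa^*$ and the second is at least $0.43\kappa^*$.

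We can therefore choose $a\in K$ that minimizes $\bar x$ and is high whenever $K$ contains a high bid. Put
\[
K'=K-a,\qquad b'=B-a,\qquad z=g_{y_a}(a;b'),\qquad \Delta=\rho(b')-\rho(b).
\]

\textbf{Step 3: the other identities pay for their influence.} We claim that
\begin{equation}\label{eq:claim}
\kappa_aP_{y_a}(a;b')+\sum_{c\in K'}p(c;B-c)\ge\kappa_a\Big[\Pi_{y_a}(z;b)+\frac{X\Delta}{32}\Big].
\end{equation}
By Lemma \ref{lem:lottery}(2,3), $\Delta\le\sum_{c\in K'}d(c)$, where $d(c)\le\tau^\circ\le\sigma$ and $d(c)\le e^{1/8}q(c;B-c)$. For each low $c\in K'$, the second term of \eqref{eq:lowpay} thus contributes at least $\kappa_aXd(c)/32$.

If all bids of $K$ are low, deleting them does not change $\sigma_{y_a}$ or $X_{y_a}$. Then $z=g_{y_a}(a;b)$ and $P_{y_a}(a;b')=\Pi_{y_a}(z;b)$, which proves \eqref{eq:claim}.

Otherwise $a$ is high and $z=X$, and we apply Lemma \ref{lem:merge} at $y^*$. The first term of \eqref{eq:lowpay}, for the largest low bid, covers the term with $c_*$. What remains is $\kappa^*\Pi_{y^*}(X;b)$, plus $\kappa^*\sigma X/8\ge\kappa_aXd(c)/32$ for each high $c\in K'$. This proves \eqref{eq:claim}.

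\textbf{Step 4: comparison with the truthful bid.} We have $v\sum_{\tau_j>a}\mu_j(b')+q(a;b')\ge\lambda(v;b')$. Together with \eqref{eq:claim}, this gives
\[
\mathcal L\ge\kappa_a\Big[v-vz+\Pi_{y_a}(z;b)+\frac{X_{y_a}(b')}{16}\lambda(v;b')+\frac{X\Delta}{32}\Big].
\]
Let $y=y(b)$, so that $0\le y-y_a\le4\Delta/A$. The numbers $z$, $X_y(b)$ and $X_{y_a}(b)$ are all at most $X_a\le2X$. Lemma \ref{lem:subsidy} and Lemma \ref{lem:lottery}(4) now give
\begin{align*}
\Pi_{y_a}(z;b)&\ge\Pi_y(z;b)-\frac{16m}AX\Delta\ge vz-U_y(v;b)-\frac{X\Delta}{128},\\
\frac{X_{y_a}(b')}{16}\lambda(v;b')&\ge\frac{X_y(b)}{16}\lambda(v;b)-\frac{X\Delta}{64}.
\end{align*}
By \eqref{eq:loss}, therefore,
\[
\mathcal L\ge\frac{\kappa_a}{\kappa(b)}\,\ell(v;b)+\frac{\kappa_aX\Delta}{128}.
\]
If $\kappa_a=\kappa(b)$ we are done. Otherwise $\kappa_a<1$, so $X\ge0.99$, and
\[
\Big(1-\frac{\kappa_a}{\kappa(b)}\Big)\ell(v;b)\le\kappa(b)-\kappa_a\le\frac{\kappa_a\Delta}A\le\frac{\kappa_aX\Delta}{128}.
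\]

\textbf{Step 5: other bids and values.} Zero bids have no effect, and an agent with $v=0$ has nothing to gain. Compared with a bid of $1$, a bid above $1$ buys its remaining probability at unit price $1$. This cannot reduce the loss of an agent with $v\le1$. If $v>1$, the truthful loss is $\ell(1;b)$. The loss of any strategy is at least its loss at value $1$, which we have shown to be at least $\ell(1;b)$.
\end{proof}

\begin{theorem}[Social-cost upper bound]\label{thm:upper}
The gated lottery mechanism is anonymous, truthful, Sybil-proof and $2^{24}\Hn$-approximate for every $n$. Version I is IR ex post and has no deficit in expectation. Version II has no deficit ex post and is IR in expectation. For each of these two sets of requirements, the optimal ratio is $\Theta(\log n)$.
\end{theorem}
\begin{proof}
Anonymity holds by construction, and the incentive properties are Proposition \ref{prop:sybil}. Myerson payments are IR in expectation, so Version I is IR ex post.

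No-deficit follows from Sybil-proofness. Since $\rho(\emptyset)\le52$, we have $y(\emptyset)=2$. A single bid $t\le1$ has $F_s<2$ for all $s>0$, so it is never served and $u(1;\emptyset)=0$. Now apply \eqref{eq:sybil} with $v=1$, $b=\emptyset$ and an arbitrary profile $K$. It says that the expected payments at $K$ add up to at least $Q(K)$. Consequently, Version II collects at least $1$ whenever it builds.

We turn to efficiency. If $\sum_iv_i<1$, then IR and no-deficit force $Q=0$, which is optimal. Otherwise the optimum is $1$. Let $B$ be the profile after step 1 of the mechanism, and let $r=\max_j\tau_jN_j(B)$. The $k$-th largest bid of $B$ lies in $[\tau_j,2\tau_j]$ for some $j$, so it is at most $2r/k$. Each $t\in B$ has $\rho(B-t)\ge r-1/2$, and hence $\kappa(B-t)\,r\le A+1$. Values above $1$ are always served, so
\[
\E\,\pi(S)\le1+\sum_{t\in B}t\,\kappa(B-t)\le1+2(A+1)\Hn\le2^{24}\Hn.
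\]
The matching lower bound is Proposition \ref{prop:log}.
\end{proof}

\section{Limits of ex-post guarantees}\label{sec:lower}

The gate sometimes serves only a few large bids whose sum is below $1$. This cannot happen if IR and no-deficit both hold ex post, because then
\begin{equation}\label{eq:afford}
\text{the served bids add up to at least $1$ whenever the good is built.}
\end{equation}
Throughout this section we fix an anonymous Sybil-proof mechanism that is IR in expectation and satisfies \eqref{eq:afford}.

The argument runs as follows. Suppose that a crowd of small bids gets the good built with non-negligible probability. We replace part of the crowd by a group of larger bids, and then replace that group by one cheap bid. Each round multiplies the logarithm of the probability by at most a constant. If the crowd is too poor, we can repeat this until none of it is left, which is impossible.

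\subsection{Averaging over small bids}
All estimates below are for sufficiently large $n$. Put
\[
L=\ln n,\quad \theta=n^{1/100},\quad \varepsilon=\theta^{-10},\quad \delta=\frac{10^{-9}}{\ln L},\quad R_0=\frac{\delta L}{500},\quad t=\frac{R_0}n,\quad T=n^{-2/3}.
\]
\emph{Small} bids are independent equal-revenue bids on $[t,T]$. \emph{Large} bids are those of size at least $\theta^{-2}$. A superscript $k$, as in $Q^k(B)$ or $u^k(c;B)$, denotes the expectation after adding $k$ small bids to $B$. For $R\le R_0$ let
\[
\omega_R(k)=t\min\{1,e^{-\theta(kt-R)}\},
\]
and define
\begin{align*}
Q_R(B)&=e^{-\theta}+\sum_{k\ge0}\omega_R(k)Q^k(B),&
x_R(c;B)&=e^{-\theta}+\sum_{k\ge0}\omega_R(k)x^k(c;B),\\
p_R(c;B)&=\sum_{k\ge0}\omega_R(k)p^k(c;B),&
u_R(c;B)&=c\,x_R(c;B)-p_R(c;B).
\end{align*}
The parameter $R$ measures the revenue available from the crowd. We have $e^{-\theta}\le Q_R\le L$. The function $x_R(c;B)$ is non-decreasing in $c$ and at most $Q_R(B+c)$. Truthfulness and Sybil-proofness survive the averaging and give
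\begin{align}
u_R(c';B)&\le u_R(c;B)+(c'-c)\,x_R(c';B),\label{eq:truth}\\
u_R(w;B)&\ge w\,x_R(c;B+(N-1)\cdot c)-N\,p_R(c;B+(N-1)\cdot c).\label{eq:copies}
\end{align}

When the large bids cannot afford the good, many small bids must be served. An agent can then obtain access almost for free by hiding among them. The next lemma, proved in the appendix, makes this precise.

\begin{lemma}\label{lem:noexcl}
If $B+c$ consists of large bids with sum at most $1/2$, then
\[
x_R(c;B)\ge(1-\varepsilon)Q_R(B+c)\qquad\text{and}\qquad u_R(c;B)\ge(1-\varepsilon)\,c\,Q_R(B).
\]
\end{lemma}

We use two consequences, both valid while the sum stays at most $1/2$. First,
\begin{equation}\label{eq:paybound}
p_R(c;B)\le c\,\big[Q_R(B+c)-(1-\varepsilon)Q_R(B)\big].
\end{equation}
Second, adding or raising one large bid multiplies $Q_R$ by at least $1-\varepsilon$.

\subsection{Replacing the crowd by a single bid}
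In the next two statements, $\sqrt\theta\le H\le\theta/10$ and $v=8\delta/H$, which is a large bid. Also, $B$ consists of large bids with sum at most $1/4$, and $-1\le R\le R_0$.

\begin{lemma}\label{lem:shift}
If $Q_R(B)\ge e^{-H}$, then $Q_{R'}(B+k\cdot v)\ge e^{-3H}$ for some $R'\in[-1,R-\delta]$ and some $k\le7H$.
\end{lemma}
\begin{proof}
Let $B'$ consist of $B$ and at most $7H$ copies of $v$. The sum of $B'+v$ is below $1/2$. An agent with value $v$ may bid $v$ together with one random small bid. By \eqref{eq:sybil} and \eqref{eq:er}, and since $T\le v$,
\[
u^{k+1}(v;B')\le u^k(v;B')+t\,Q^k(B'+2\cdot v).
\]
By \eqref{eq:afford} we have $u^0(v;B')=0$. Moreover $\omega_R(k+1)=\omega_{R-t}(k)$. Summing over $k$ gives
\[
u_R(v;B')\le u_{R-t}(v;B')+t\,Q_{R-t}(B'+2\cdot v).
\]
Iterate this $I=\lfloor(R+1)/t\rfloor$ times. The weights $\omega_{R-It}$ add up to at most $e^{-\theta}$, so Lemma \ref{lem:noexcl} yields
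\[
(1-\varepsilon)\,v\,Q_R(B')\le2ve^{-\theta}+t\sum_{i=1}^IQ_{R-it}(B'+2\cdot v).
\]
If $Q_R(B')\ge5e^{-\theta}$, the last term exceeds $\frac v2Q_R(B')$. On the other hand, $t\sum_{i=1}^I\big(2e^{-8it/v}+\frac v{4L}\big)\le\frac v2$. Hence there is $d\in(0,R+1]$ such that
\begin{equation}\label{eq:onestep}
Q_{R-d}(B'+2\cdot v)\ge Q_R(B')\Big(2e^{-8d/v}+\frac v{4L}\Big).
\end{equation}

Starting from $(R,B)$, apply \eqref{eq:onestep} repeatedly until the decrements $d$ first add up to at least $\delta$. After $i$ steps with total decrement below $\delta$, the current value is at least $e^{-H}2^ie^{-8\delta/v}=2^ie^{-2H}$. This is at least $5e^{-\theta}$, so another step is possible. It is also at most $L$, so $i\le3H$. The process therefore stops after adding at most $6H+2$ bids, and the final value is at least $e^{-2H}v/(4L)\ge e^{-3H}$.
\end{proof}

\begin{proposition}\label{prop:compress}
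If $Q_R(B+k\cdot v)\ge e^{-3H}$ for some $k\le7H$, then $Q_R(B+1/L)\ge e^{-5H}$.
\end{proposition}
\begin{proof}
Put
\[
M=\Big\lfloor\frac1{8v}\Big\rfloor,\qquad \Lambda=\frac M{2\ln L},\qquad \gamma(N)=e^{(N-M)/\Lambda}.
\]
Then $5\cdot10^6H\le\Lambda\le10^7H$, $k\le M/2$ and $\gamma(M/2)=1/L$. Every profile below consists of $B$ and at most $M$ bids from $[v,2v]$, so Lemma \ref{lem:noexcl} applies to it.

For $c\in[v,2v]$ and integers $0\le N\le M$, let $G(c,N)=Q_R(B+N\cdot c)$ and
\[
\Psi(c,N)=\ln G(c,N)-\Lambda\gamma(N)-\frac\Lambda{1000}\Big(\frac cv-1\Big).
\]
Choose $(c,N)$ so that $\Psi(c,N)\ge\sup\Psi-1$ and $N$ maximizes $\Psi(c,\cdot)$. Write $G_*=G(c,N)$ and $\gamma=\gamma(N)$. Comparing with $(v,k)$ gives $\Psi(c,N)\ge-4H$, so $G_*\ge e^{-4H}$. Since $G_*\le L$, the two penalty terms add up to at most $5H\le10^{-6}\Lambda$. Hence
\[
\gamma\le10^{-6},\qquad N\le M-13\Lambda,\qquad c\le1.001v.
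\]

\textbf{Case 1} $N\le M/2$. From $\Psi(c,N+1)\le\Psi(c,N)$ we get $G(c,N+1)\le(1+1.5/L)G_*$. By \eqref{eq:paybound}, $N+1$ copies of $c$ pay at most $(N+1)c\cdot2G_*/L\le G_*/(3L)$ in total. By Lemma \ref{lem:noexcl}, $x_R(c;B+N\cdot c)\ge(1-\varepsilon)G_*$. Now \eqref{eq:copies}, with value $1/L$ and $N+1$ copies, gives
\[
\frac1LQ_R(B+1/L)\ge u_R(1/L;B)\ge\frac{(1-\varepsilon)G_*}L-\frac{G_*}{3L}\ge\frac{G_*}{2L}.
\]
This proves the claim.

\textbf{Case 2} $N>M/2$. We show that this case cannot occur. The idea is that one bid slightly above $c$ must do almost as well as two bids equal to $c$, which contradicts the choice of $(c,N)$.

Here $\gamma\ge1/L$. Let $\beta=8\gamma$ and $c'=(1+\beta)c\le2v$. The inequality $\Psi(c',N')\le\Psi(c,N)+1$ implies
\[
\ln\frac{G(c',N')}{G_*}\le1+0.016\gamma\Lambda+\gamma\Lambda\big(e^{(N'-N)/\Lambda}-1\big).
\]
Since $\gamma\Lambda\ge\sqrt\theta/L$, we obtain
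\begin{equation}\label{eq:twobounds}
G(c',N')\le\begin{cases}e^{2\gamma\Lambda}G_*&\text{if }N'\le N+\Lambda+1,\\ e^{-\gamma\Lambda/2}G_*&\text{if }N'\le N-\Lambda.\end{cases}
\end{equation}

Consider the finite set $D=\{(i,j)\in\mathbb Z_{\ge0}^2:i+\frac54j<N+\Lambda+1\}$. Call $(i,j)\in D$ \emph{interior} if $i\ge1$ and $i+\frac54j<N+\Lambda$. Define
\[
Z(i,j)=Q_R(B+i\cdot c+j\cdot c'),\qquad Y(i,j)=\sum_{h=0}^iZ(h,j).
\]
Raising the bids $c$ to $c'$ one at a time shows that $Z(i,j)\le2G(c',i+j)$. Because $N>\Lambda\ln L$, every point of $D$ has $j+1\le N-\Lambda$. So \eqref{eq:twobounds} gives, on $D$,
\begin{equation}\label{eq:boundary}
Y(i,j)\le A_1:=2(M+1)e^{2\gamma\Lambda}G_*,\qquad 2Y(1,j)\le A_2:=8e^{-\gamma\Lambda/2}G_*.
\end{equation}

\emph{A local inequality.} Fix an interior point $(i,j)$. Write $B_h=B+h\cdot c+j\cdot c'$ and $p_h=p_R(c;B_h)$. For $h<i$, inequality \eqref{eq:truth} gives
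\[
u_R(c';B_h)\le cZ(h+1,j)-p_h+\beta cZ(h,j+1).
\]
Inequality \eqref{eq:copies} with two copies of $c$, followed by Lemma \ref{lem:noexcl}, gives
\begin{align*}
u_R(c';B_h)&\ge\beta c\,x_R(c;B_{h+1})+u_R(c;B_{h+1})-p_{h+1}\\
&\ge(1-\varepsilon)c\,\big[\beta Z(h+2,j)+Z(h+1,j)\big]-p_{h+1}.
\end{align*}
Therefore
\[
(1-\varepsilon)\beta Z(h+2,j)\le\beta Z(h,j+1)+\varepsilon Z(h+1,j)+(p_{h+1}-p_h)/c.
\]
Sum over $0\le h<i$. The payments telescope, $p_0\ge0$, and \eqref{eq:paybound} gives
\[
p_i/c\le Y(i+1,j)-2Y(i,j)+Y(i-1,j)+\varepsilon Y(i,j).
\]
After rearranging,
\[
(2-2\varepsilon)Y(i,j)\le(1-\beta+\beta\varepsilon)Y(i+1,j)+Y(i-1,j)+\beta Y(i-1,j+1)+\beta Y(1,j).
\]
Define the averaging operator
\[
\mathcal PY(i,j)=\tfrac12\big[(1-\beta)Y(i+1,j)+Y(i-1,j)+\beta Y(i-1,j+1)\big].
\]
Using \eqref{eq:boundary}, at every interior point we have
\begin{equation}\label{eq:sub}
Y\le(1+3\varepsilon)\mathcal PY+\beta A_2/2.
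\end{equation}

\emph{A maximum principle.} Let $a=1+\beta/2$ and
\[
\Phi(i,j)=A_1a^{\,i+5j/4-N-\Lambda}+A_2(i+1).
\]
The operator $\mathcal P$ multiplies the first term by $\frac12[(1-\beta)a+a^{-1}+\beta a^{1/4}]\le1-\beta^2/16$, and it maps $i+1$ to $i+1-\beta$. Since $3\varepsilon\le\beta^2/16$ and $3\varepsilon(M+1)\le\beta/2$, at interior points
\begin{equation}\label{eq:super}
(1+3\varepsilon)\mathcal P\Phi\le\Phi-\beta A_2/2.
\end{equation}
At the other points of $D$, \eqref{eq:boundary} shows that $Y\le\Phi$. Suppose that $\chi=\max_DY/\Phi$ exceeds $1$. The maximum is then attained at an interior point, where \eqref{eq:sub} and \eqref{eq:super} give
\[
\chi\Phi=Y\le\chi\Phi-(\chi-1)\beta A_2/2,
\]
which is impossible. Hence $Y\le\Phi$ on $D$. Finally $a\ge e^{3\gamma}$, so
\[
G_*\le Y(N,0)\le A_1a^{-\Lambda}+A_2(N+1)\le10(M+1)e^{-\gamma\Lambda/2}G_*<G_*.
\]
This contradiction rules out Case 2.
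\end{proof}

\begin{theorem}[Social-cost lower bound]\label{thm:lower}
Every anonymous Sybil-proof randomized mechanism that is IR ex post and has no deficit ex post satisfies
\[
\alpha(n)=\Omega\Big(\frac{\log^2n}{\log\log n}\Big).
\]
More generally, this holds for every anonymous Sybil-proof mechanism that is IR in expectation and satisfies \eqref{eq:afford}.
\end{theorem}
\begin{proof}
Suppose that $Q_{R_0}(\emptyset)\ge e^{-\sqrt\theta}$. Start with $R=R_0$, $B=\emptyset$ and $H=\sqrt\theta$, and apply Lemma \ref{lem:shift} followed by Proposition \ref{prop:compress}. One round lowers $R$ by at least $\delta$ while keeping $R\ge-1$. It adds the bid $1/L$ to $B$, and it restores $Q_R(B)\ge e^{-H}$ with $H$ replaced by $5H$.

We can perform $J=\lfloor L/400\rfloor$ rounds, because $5^J\sqrt\theta\le\theta/10$ and $J/L\le1/4$. Hence $J\delta\le R_0+1=\delta L/500+1$. This is false for large $n$, since $\delta L\to\infty$.

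Thus $Q_{R_0}(\emptyset)<e^{-\sqrt\theta}$. As $\omega_{R_0}(n)=t$, on $n$ small bids the good is built with probability at most $e^{-\sqrt\theta}/t$. The expected social cost on these profiles is therefore at least
\[
R_0\big(1+\ln(T/t)\big)-nT\,e^{-\sqrt\theta}/t\ \ge\ \frac{R_0L}4\ =\ \Omega\Big(\frac{L^2}{\ln L}\Big),
\]
while the optimum is at most $1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For a public excludable good with a fixed cost, randomization lowers the best ratio of Sybil-proof mechanisms from linear to $\Theta(\log n)$, provided that IR or no-deficit is required only in expectation. If both must hold ex post, the ratio is $\Omega(\log^2n/\log\log n)$.

Several questions remain. In the fully ex-post setting we have not improved the upper bound $(n+1)/2$ of \cite{mazorra}. The best constant in Theorem \ref{thm:upper} is unknown. Our mechanism may collect a surplus, so it says nothing about exact budget balance. It would also be interesting to extend the construction to symmetric submodular costs.

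\appendix
\section{Appendix}

\subsection{Notation}
\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Description\\
\hline
$x,\ \bar x,\ p,\ u,\ \ell$ & Service and exclusion probabilities, payment, utility, loss.\\
$Q$ & Probability that the good is built.\\
$\tau_j,\ \mu_j,\ \rho$ & Prices, their probabilities, smoothed optimal revenue.\\
$y,\ \sigma_y,\ X_y$ & Target, threshold and opening probability of the gate.\\
$g_y,\ U_y,\ P_y,\ \Pi_y$ & Allocation, utility, payment and price function of the gate.\\
$Q_R,\ x_R,\ p_R,\ u_R$ & Weighted averages over a crowd of small bids.\\
\hline
\end{tabular}
\end{center}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:lottery}]
Part 1 follows from $\E\xi_j=0$ and $\sum_j\E|\xi_j|=48$.

Let $s\ge0$, and shift each $\xi_j$ by at most $s\tau_j$ in absolute value. This changes the probability of any event by a factor of at most
\[
\exp\Big(s\sum_j\frac{\tau_j}{16(3/4)^j}\Big)=e^{s/8}.
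\]
For events that depend on finitely many coordinates, this follows from the Laplace density. It extends to all events by the monotone class theorem. Taking $s=1$ proves part 2.

For part 3, the scores do not decrease when bids are added, so $\Delta\ge0$. Evaluating both maxima at the maximizer for $b'$ gives $\Delta\le\sum_j\mu_j(b')(r_j(b')-r_j(b))$. The difference of scores vanishes unless $j$ is open in $b'$. It is always at most $\tau_j$ times the number of bids of $K'$ that are at least $\tau_j$.

For part 4, put $\phi_j=\min\{v,\tau_j\}$ and
\[
D(s)=\E\Big[\max_j(r_j(b')+\xi_j+s\phi_j)-\max_j(r_j(b)+\xi_j+s\phi_j)\Big].
\]
The integrand is a non-negative function of $\xi+s\phi$. The shift bound therefore gives $D(s)\ge e^{-s/8}D(0)=e^{-s/8}\Delta$ for $s\ge0$. Almost surely each maximum exceeds all other terms by a positive margin, so dominated convergence gives $D'(0)=\lambda(v;b')-\lambda(v;b)$. Hence this difference is at least $-\Delta/8$.
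\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gate}]
Adding or raising a bid does not decrease $F_s$, and a bid $c$ does not affect $F_s$ for $s>c$. This gives part 1.

The function $F_s+s$ is non-increasing, and $F_s<y$ for $s>\sigma_y$. Hence $y-F_s\ge s-\sigma_y$ for $s>\sigma_y$. If $y'<y$ and $\sigma_{y'}>\sigma_y$, taking $s=\sigma_{y'}$ gives $\sigma_{y'}-\sigma_y\le y-y'$. This proves part 2.

By part 2, the integral that defines $X_y$ is at least $\ln(1/\sigma_y)-1+\sigma_y$, and it is infinite if $\sigma_y=0$. Thus $X_y\le e\sigma_y$. Where $\sigma_y>0$, the derivative of the integral in $y$ is $\int_{\sigma_y}^1s^{-2}ds\le1/\sigma_y$. Since $X_y\to0$ as $\sigma_y\to0$, part 3 follows.

For part 4, write $X(w)=X_y(b+w)$, $\sigma(w)=\sigma_y(b+w)$ and $s_0=\sigma_y(b)$. For $w<s_0$ these functions equal $X_y(b)$ and $s_0$. For $w\ge s_0$ we have $s_0\le\sigma(w)\le w$.

Let $\frac{33}{32}s_0\le w<1$ with $\sigma(w)>0$, and raise $w$ by a small $h>0$. At $s\in(\sigma(w),w]$ the shortfall falls by $h$ or vanishes. At $s\in(w,w+h]$ the shortfall was at least $s-s_0\ge w/33$, and $F_s$ grows by at least $w/2$, so the shortfall falls by at least $w/33$. Dividing by $h$ and letting $h\to0$, we get, for almost every such $w$,
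\[
\frac{X'(w)}{X(w)}\ge m\Big(\frac1{\sigma(w)}-\frac1w+\frac1{33w}\Big)\ge\frac m{33\,\sigma(w)}.
\]
As $X$ is non-decreasing, this range contributes at most $33X(t)/m\le X(t)/32$ to $\int_0^tX/\sigma$. The range $[s_0,\frac{33}{32}s_0]$ contributes at most $X(t)/32$, and $[0,s_0)$ contributes at most $X(t)$. This proves the first inequality.

The part of $U_y(t;b)$ that comes from $[0,s_0)$ is at most $s_0X_y(b)(\frac1{16}+\frac1{16})$. The rest is at most $\sigma(t)\int_{s_0}^tX/\sigma\le\sigma(t)X(t)/16$. Adding the two parts gives the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:subsidy}]
Write
\[
U_y(v;b)=\int_0^vX_y(b+w)\,dw-X_y(b)\int_0^{\min\{v,\sigma_y(b)\}}\Big(\frac{15}{16}-\frac12\Big(\frac w{\sigma_y(b)}\Big)^7\Big)dw.
\]
The subtracted term does not decrease when $y$ is lowered. For $y'\le y_1-h<y_1\le y$, Lemma \ref{lem:gate}(3,4) therefore gives
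\begin{equation}\label{eq:ulip}
U_{y_1-h}(w;b)-U_{y_1}(w;b)\le2mh\,X_{y_1-h}(b+w)\le2mh\,\big(X_{y_1}(b+w)+emh\big).
\end{equation}
Let $v$ attain the maximum in $\Pi_{y_1}(z;b)$. Every $w<v$ has $g_{y_1}(w;b)\le z$. For such $w$, the number $X_{y_1}(b+w)$ equals either $X_{y_1}(b)$ or $g_{y_1}(w;b)$, so it is at most $Z$. Letting $w\uparrow v$ in \eqref{eq:ulip}, we obtain
\[
\Pi_{y_1}(z;b)-\Pi_{y_1-h}(z;b)\le U_{y_1-h}(v;b)-U_{y_1}(v;b)\le2mh(Z+emh).
\]
This also holds trivially if $v=0$. Sum over a partition of $[y',y]$ into steps of length $h$, and let $h\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noexcl}]
Let $f=\lceil\sqrt n\rceil$ and $k\le2n$. An agent with value $c$ faces $B$ and $k$ small bids. She submits $f$ small bids of her own, with or without the bid $c$.

By \eqref{eq:afford}, whenever the good is built, at least $1/(2T)$ of the $k+f\le3n$ small bids are served. These bids are independent and identically distributed, and the mechanism is anonymous. We may therefore choose her $f$ bids uniformly among them after the outcome is drawn. Given that the good is built, none of them is served with probability at most
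\[
\Big(1-\frac1{6nT}\Big)^f\le e^{-n^{1/6}/6}\le\frac\varepsilon8.
\]
By IR, their expected total payment is at most $fT\le c\varepsilon/8$ times the probability of building. Sybil-proofness now gives
\begin{align*}
u^k(c;B)&\ge(1-\varepsilon/4)\,c\,Q^{k+f}(B),\\
u^k(c;B)&\ge(1-\varepsilon/4)\,c\,Q^{k+f}(B+c)-p^{k+f}(c;B).
\end{align*}

We multiply by $\omega_R(k)$ and sum over $k\le2n$, using four facts:
\begin{itemize}
\item $\omega_R(k+f)\le\omega_R(k)\le(1+\varepsilon/4)\,\omega_R(k+f)$, because $\theta tf=o(\varepsilon)$;
\item $Q^k(B)=Q^k(B+c)=0$ for $k<f$, by \eqref{eq:afford};
\item $\sum_{k>2n}\omega_R(k)\le e^{-\theta R_0}\le\varepsilon e^{-\theta}/4$, because $R_0\to\infty$;
\item $u^k\ge0$ and $p^k(c;B)\le c\,Q^k(B+c)$, by IR.
\end{itemize}
With sums over all $k\ge0$, and since $cx^k=u^k+p^k$, we obtain
\begin{align*}
\sum_k\omega_R(k)\,u^k(c;B)&\ge(1-\varepsilon/4)\,c\sum_k\omega_R(k)Q^k(B)-c\varepsilon e^{-\theta}/4,\\
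\sum_k\omega_R(k)\,x^k(c;B)&\ge(1-\varepsilon/2)\sum_k\omega_R(k)Q^k(B+c)-\varepsilon e^{-\theta}/4.
\end{align*}
Adding $ce^{-\theta}$ to the first inequality and $e^{-\theta}$ to the second proves the lemma.
\end{proof}

\end{document}
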